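\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf Tight Approximation of Generalized Packing Integer Programs for Dietary Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A meal plan can use only the ingredients that it buys. Hespanhol and Aswani modeled this by a generalized packing integer program (GPIP), in which two packing systems, with $d_1,d_2$ rows and widths $W_1,W_2$, are joined by $n$ constraints $Ax\le By$. They stated a deterministic approximation ratio of $O(m/k+(n+d_1+d_2)^{1/b})$, where $m,k$ count the variables and $b$ is the least positive entry of $B$. This paper gives a deterministic algorithm whose ratio, for fixed widths, is $O(d_1^{1/\lceil W_1\rceil}+(n/a)\,d_2^{1/\lceil W_2\rceil})$, where $a$ is the least positive entry of $A$. The exponent $1/b$ and the term $m/k$ both disappear. We prove that this ratio is the exact order of the integrality gap, and that none of its exponents can be lowered unless $\mathrm{P}=\mathrm{NP}$. Under the Exponential Time Hypothesis, its second term is optimal up to a constant factor. In particular the factor $1/a$ is necessary, and the earlier bound cannot hold for all instances unless $\mathrm{P}=\mathrm{NP}$. A version for sparse matrices gives dietary plans whose ratio does not depend on the planning horizon.
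\end{abstract}

\section{Introduction}

A household that plans its meals makes two linked decisions. It buys packages of ingredients within a budget, and it selects recipes within limits on nutrition and cooking time. Each decision alone is a packing problem, for which good approximation algorithms are known. Together they are harder, because the capacities available to the second decision are produced by the first. This paper determines how much that link costs in approximation quality.

\subsection{Dietary Planning}

Optimization of diets goes back to Stigler \cite{stigler}, and integer formulations remain in active use \cite{moreno}. Hespanhol and Aswani \cite{ha} gave a multi-period model with perishable ingredients, and abstracted it into the generalized packing integer program (GPIP)
\begin{equation}\label{eq:gpip}
\begin{aligned}
\max\ &c_1^\T x+c_2^\T y\\
\text{s.t. }&Ax\le By,\quad Ux\le u,\quad Vy\le v,\\
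&x\in\mathbb{Z}_+^m,\ y\in\mathbb{Z}_+^k.
\end{aligned}
\end{equation}
The three systems have $n$, $d_1$ and $d_2$ rows. All entries of $A,B,U,V,c_1,c_2$ lie in $[0,1]$, and $\|c_1\|_\infty=\|c_2\|_\infty=1$. The \emph{widths} $W_1=\min_r u_r$ and $W_2=\min_r v_r$ are at least one.

The main theorem of \cite{ha} states a deterministic approximation ratio of
\begin{equation}\label{eq:old}
O\big(m/k+(n+d_1+d_2)^{1/b}\big),
\end{equation}
where $b$ is the least positive entry of $B,u,v$. When $B\neq0$, this is the least positive entry of $B$. We know of no later guarantee for GPIP.

The first contribution of this paper is a ratio that involves neither $b$ nor $m/k$. Let $a$ be the least positive entry of $A$. Let $\Delta_A,\Delta_U,\Delta_V$ be the largest numbers of nonzero entries in a column of $A,U,V$, and put $D=\min\{d_2,\Delta_A\Delta_V\}$. Theorem~\ref{thm:det} gives a deterministic ratio $O(\rho)$, with an absolute constant, where
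\begin{equation}\label{eq:rho}
\rho=\Delta_U^{1/\lfloor W_1\rfloor}+\frac na\,D^{1/\lfloor W_2\rfloor}.
\end{equation}
For fixed widths, Theorem~\ref{thm:frac} gives the ratio $O(\rho^*)$, where
\begin{equation}\label{eq:rhostar}
\rho^*=d_1^{1/\lceil W_1\rceil}+\frac na\,d_2^{1/\lceil W_2\rceil}.
\end{equation}
For example, if $a=b=1/10$, then (\ref{eq:old}) has order $m/k+(n+d_1+d_2)^{10}$, while our ratio is $O(d_1+nd_2)$. The factor $n/a$ comes only from an additive loss, and it drops out when the optimal value is large.

Our ratio contains $1/a$, which (\ref{eq:old}) does not, and it multiplies $n$ by a power of $d_2$. The second contribution is a proof that both features are necessary (Theorem~\ref{thm:lower}). The worst integrality gap is $\Theta(\rho^*)$, and there are corresponding lower bounds for all polynomial-time algorithms. These show that, unless $\mathrm{P}=\mathrm{NP}$, the bound (\ref{eq:old}) is false if its constant is independent of the instance. So our results correct that bound as well as sharpen it.

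\subsection{Approximation Algorithms for Integer Packing}

For a packing integer program (PIP) with $d$ rows and width $W$, randomized rounding and pessimistic estimators give the ratio $O(d^{1/W})$ \cite{rt,raghavan,srinivasan}. Bansal, Korula, Nagarajan and Srinivasan \cite{bkns} obtained $O(\Delta^{1/\lfloor W\rfloor})$ for column sparsity $\Delta$, by rounding and then deleting variables. Chekuri, Quanrud and Torres \cite{cqt} gave bounds in terms of column sums when $W>1$. Hardness results for PIP appear in \cite{ck,cqt,dkm}. Algorithms for mixed packing and covering \cite{ky,mssu} treat fixed demands and allow some constraints to be violated, so they do not give feasible solutions to (\ref{eq:gpip}).

Our handling of $U$ and $V$ adapts the deletion method of \cite{bkns}, including its use of enlarged item sizes, and the first term of (\ref{eq:rho}) has the order of their bound. We derandomize by the method of \cite{raghavan}. The additional difficulty in GPIP is that deleting an ingredient can make recipes infeasible. We show that the recipes that depend on scarce ingredients carry little fractional value, and that every other recipe survives with constant probability.

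\subsection{Outline}

Section~\ref{sec:model} recalls the dietary model and fixes notation. Section~\ref{sec:rand} gives a randomized algorithm whose output is always feasible, and Section~\ref{sec:det} makes it deterministic. Section~\ref{sec:lower} proves the lower bounds.

\section{Dietary Planning and Packing Problems}\label{sec:model}

We first describe the model that motivates GPIP, and then list the conventions used in the proofs.

\subsection{Dietary Planning Model}

In the model of \cite{ha}, each period $\tau\in[N]=\{1,\ldots,N\}$ has a vector $x^\tau$ of recipes and a vector $y^\tau$ of purchases of $k_0$ ingredients. A matrix $P$ gives the ingredients used by each recipe. After the inventory variables are eliminated, the perishability constraints read
\[
P(x^\tau+x^{\tau-1})\le y^\tau+y^{\tau-1},\qquad \tau\in[N],
\]
where we take $x^0=0$ and $y^0=0$. Each period has $d_0$ nutrition rows and one time row on $x^\tau$, and one budget row on $y^\tau$. Each recipe has one row limiting its total use. The linear utility is the same in all periods.

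We assume the data are scaled to have the form (\ref{eq:gpip}). If a recipe uses at most $\delta\ge1$ ingredients, then
\begin{equation}\label{eq:diet}
n=Nk_0,\quad \Delta_A\le2\delta,\quad \Delta_U\le d_0+2,\quad \Delta_V=1.
\end{equation}

\subsection{Generalized Packing Integer Program}

We call the coordinates of $x$ \emph{recipes}, those of $y$ \emph{ingredients}, and the rows of $Ax\le By$ \emph{coupling rows}. The $i$-th row of a matrix $M$ is $M_i$. All data are rational. Any variable may also have a positive integer upper bound, which is not counted as a row. This covers the binary case. By convention $n,d_1,d_2,\Delta_A,\Delta_U,\Delta_V\ge1$, and $a=1$ if $A=0$. Note that $\Delta_V\le D$.

Let $\OPT$ be the optimal value of (\ref{eq:gpip}). If the linear programming (LP) relaxation is unbounded then so is (\ref{eq:gpip}), and we exclude this case. Let $(\hat x,\hat y)$ be an optimal LP solution, with value $z^*$. All our approximation ratios hold relative to $z^*$. Taking one unit of an ingredient $l$ with $c_{2l}=1$, and nothing else, is feasible and has value one. We call this the \emph{unit solution}.

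Let $s_i=B_i\hat y$ be the fractional supply in row $i$, and let $I_j=\{i:A_{ij}>0\}$. If $\hat x_j>0$, then $s_i>0$ for all $i\in I_j$. Define
\[
\Lambda=\sum_{j:\hat x_j>0}c_{1j}\hat x_j\sum_{i\in I_j}\frac1{s_i}.
\]
Exchanging the sums and using $A\hat x\le B\hat y$ gives
\begin{equation}\label{eq:Lambda}
\Lambda\le\sum_{i:s_i>0}\frac{A_i\hat x}{a\,s_i}\le\frac na.
\end{equation}

\section{Randomized Algorithm for GPIP}\label{sec:rand}

The algorithm discards recipes with scarce ingredients, rounds a scaled LP solution, and deletes variables to restore feasibility. Put
\begin{align*}
w_1&=\min\{\lfloor W_1\rfloor,\lceil\log_2(2\Delta_U)\rceil\},\\
w_2&=\min\{\lfloor W_2\rfloor,\lceil\log_2(2D)\rceil\}.
\end{align*}
Multiply row $r$ of $Ux\le u$ by $w_1/u_r\le1$, and treat $Vy\le v$ likewise. We may then assume $u=w_1\one$ and $v=w_2\one$. The scaling factors are the integers
\begin{equation}\label{eq:params}
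\begin{aligned}
\gamma&=\lceil23(32D)^{1/w_2}\rceil,\\
\alpha&=\max\{8\gamma,\lceil23(8\Delta_U)^{1/w_1}\rceil\}.
\end{aligned}
\end{equation}
If $w_2<\lfloor W_2\rfloor$ then $D^{1/w_2}\le2$, and similarly for $w_1$. Hence
\begin{equation}\label{eq:orders}
\gamma=O(D^{1/\lfloor W_2\rfloor}),\qquad \alpha=O(\Delta_U^{1/\lfloor W_1\rfloor}+\gamma).
\end{equation}

Let $\mu_i=s_i/\gamma$. Recipe $j$ is \emph{safe} if $\hat x_j>0$ and
\begin{equation}\label{eq:safe}
\textstyle\sum_{i\in I_j}1/\mu_i\le1/72.
\end{equation}
Let $\tilde x$ agree with $\hat x$ on the safe recipes and be zero elsewhere. Every other recipe with $\hat x_j>0$ has $1<72\gamma\sum_{i\in I_j}1/s_i$. Multiplying by $c_{1j}\hat x_j$ and summing, we get
\begin{equation}\label{eq:discard}
c_1^\T\tilde x+c_2^\T\hat y\ge z^*-72\gamma\Lambda.
\end{equation}

The \emph{rounding} of a vector $p\ge0$ is $Z=\lfloor p\rfloor+\xi$, where the \emph{coins} $\xi_j$ are independent Bernoulli variables with means $p_j-\lfloor p_j\rfloor$. Thus $\E Z=p$ and $\operatorname{Var}Z_j\le p_j$. Also $Z\le\lceil p\rceil$, so integer upper bounds are preserved. Let $X$ and $Y$ be independent roundings of $\tilde x/\alpha$ and $\hat y/\gamma$.

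\subsection{Deviation Bounds for Single Events}

We begin with one packing system. Let $M\in[0,1]^{d\times\ell}$, let $w,\lambda$ be positive integers, and let $Z$ be the rounding of a vector $p$ with $Mp\le(w/\lambda)\one$. Define enlarged sizes $S_{rl}=\min\{1,2M_{rl}\}$. For $r\in[d]$ and $j\in\{0,\ldots,\ell\}$, put
\begin{equation}\label{eq:Psi}
\begin{aligned}
L_{rj}&=\textstyle S_r\lfloor p\rfloor+\sum_{l\ne j}S_{rl}\xi_l,\\
\Psi_{rj}&=\textstyle(3/\lambda)^w\prod_{l\ne j}\big(1+(\lambda-1)S_{rl}\xi_l\big).
\end{aligned}
\end{equation}
When $j=0$, no coin is omitted. A coordinate $j\in[\ell]$ is \emph{blocked} if $L_{rj}\ge w$ for some row $r$ with $M_{rj}>0$.

\begin{proposition}\label{prop:pack}
Let $Z'$ be obtained from $Z$ by setting all blocked coordinates to zero. Then
\begin{enumerate}
\item[(i)] $MZ'\le w\one$;
\item[(ii)] $\Psi_{rj}\ge1$ whenever $L_{rj}\ge w$;
\item[(iii)] $\E\Psi_{rj}\le(23/\lambda)^w$.
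\end{enumerate}
Parts (ii) and (iii) hold for any $S\in[0,1]^{d\times\ell}$ with $Sp\le(2w/\lambda)\one$.
\end{proposition}

\begin{proof}
Suppose $M_rZ'>w$. Consider the multiset that has $Z'_l$ items of size $M_{rl}$ for each $l$ with $M_{rl}>0$. Remove one smallest item, say of type $j$. The remaining items have total size greater than $w-M_{rj}\ge w-1$.

If they all have size at least $1/2$, then there are at least $w$ of them, and each has enlarged size one. Otherwise one of them has size in $[M_{rj},1/2)$, and enlarging it adds at least $M_{rj}$. In both cases their enlarged sizes sum to at least $w$. This sum is at most $S_rZ-S_{rj}\le L_{rj}$. So $j$ is blocked, which contradicts $Z'_j\ge1$ and proves (i).

For (ii), we have $\lambda^{S_r\lfloor p\rfloor}\le\lambda^{2w/\lambda}\le e^{2w/e}\le3^w$. By convexity, $\lambda^\sigma\le1+(\lambda-1)\sigma$ for $\sigma\in[0,1]$. Together these give $\Psi_{rj}\ge\lambda^{L_{rj}-w}$. For (iii), independence gives
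\[
\E\Psi_{rj}\le(3/\lambda)^we^{(\lambda-1)S_rp}\le(3e^2/\lambda)^w,
\]
and $3e^2<23$.
\end{proof}

We apply this with $(M,w,\lambda,Z)$ equal to $(U,w_1,\alpha,X)$ and to $(V,w_2,\gamma,Y)$, and write $\Psi^U,\Psi^V$ for the resulting functions. Let $Y'$ be $Y$ with its blocked coordinates set to zero.

A coupling row can fail because demand is high, because supply is low, or because much of the supply is deleted. These effects are measured by
\begin{gather*}
\textstyle F_{ij}=\sum_{l\ne j}A_{il}(X_l-\E X_l),\\
G_i=B_iY-\mu_i,\qquad H_i=B_i(Y-Y').
\end{gather*}

\begin{proposition}\label{prop:couple}
Let $j$ be safe and $i\in I_j$. Then $\E(F_{ij}^2+G_i^2)\le9\mu_i/8$. If $A_iX>B_iY'$, then at least one of $F_{ij}$, $-G_i$, $H_i$ exceeds $\mu_i/4$.
\end{proposition}

\begin{proof}
We have $\E A_iX\le s_i/\alpha\le\mu_i/8$ and $\E B_iY=\mu_i$. The entries of $A$ and $B$ are at most one, so independence gives $\E F_{ij}^2\le\mu_i/8$ and $\E G_i^2\le\mu_i$.

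By (\ref{eq:safe}), $\mu_i\ge72$. If none of the three quantities exceeds $\mu_i/4$, then
\[
A_iX\le\mu_i/8+F_{ij}+1\le\mu_i/2,
\]
while $B_iY'=\mu_i+G_i-H_i\ge\mu_i/2$.
\end{proof}

\subsection{Deviation Bound for Union of Events}

\begin{algorithm}[t]
\begin{algorithmic}[1]
\Require LP solution $(\hat x,\hat y)$ and factors $\alpha,\gamma$
\State draw roundings $X$ of $\tilde x/\alpha$ and $Y$ of $\hat y/\gamma$
\State form $Y'$ from $Y$ by deleting (setting to zero) every blocked ingredient
\State form $X'$ from $X$ by deleting every recipe $j$ that is blocked or has $A_iX>B_iY'$ for some $i\in I_j$
\State \Return $(X',Y')$
\end{algorithmic}
\caption{Randomized Rounding with Deletion\label{alg:rand}}
\end{algorithm}

Algorithm~\ref{alg:rand} does not need all coupling rows to hold after rounding. We therefore take a separate union bound for each recipe. Define
\[
Q_j=\sum_{r:U_{rj}>0}\Psi^U_{rj},\qquad R_l=\sum_{r:V_{rl}>0}\Psi^V_{rl}.
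\]
By Proposition~\ref{prop:pack}, $Q_j\ge1$ if recipe $j$ is blocked, and $R_l\ge1$ if ingredient $l$ is blocked. Neither function involves the coin of its own variable. By (\ref{eq:params}),
\begin{equation}\label{eq:QR}
\E Q_j\le\frac18,\qquad\E R_l\le\frac{\Delta_V}{32D}\le\frac1{32}.
\end{equation}
For a safe recipe $j$, put
\[
T_j=\begin{cases}
\sum_{r=1}^{d_2}\Psi^V_{r0},&\text{if }D=d_2,\\[2pt]
\sum_{i\in I_j}\frac4{\mu_i}\sum_lB_{il}Y_lR_l,&\text{otherwise,}
\end{cases}
\]
and
\[
\Gamma_j=Q_j+T_j+\sum_{i\in I_j}\frac{16(F_{ij}^2+G_i^2)}{\mu_i^2}.
\]

\begin{proposition}\label{prop:union}
Let $j$ be safe. Then $\Gamma_j$ is nonnegative and independent of $X_j$, and $\E\Gamma_j\le1/2$. If Algorithm~\ref{alg:rand} deletes $j$, then $\Gamma_j\ge1$.
\end{proposition}

\begin{proof}
Every term of $\Gamma_j$ is nonnegative, and none involves the coin of $X_j$.

We claim that $\E T_j\le1/8$, and that $T_j\ge1$ if $H_i>\mu_i/4$ for some $i\in I_j$. First let $D=d_2$. Then $\E T_j\le d_2/(32D)\le1/8$. If $H_i>0$, some ingredient $l$ is blocked, so $L_{r0}\ge L_{rl}\ge w_2$ for some row $r$ of $V$. Hence $T_j\ge1$.

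Otherwise $D=\Delta_A\Delta_V$. Since $Y_l$ and $R_l$ are independent, (\ref{eq:QR}) gives $\E T_j\le4|I_j|\Delta_V/(32D)\le1/8$. The rest of the claim follows from $H_i\le\sum_lB_{il}Y_lR_l$.

Proposition~\ref{prop:couple} and (\ref{eq:safe}) now give
\[
\E\Gamma_j\le\frac18+\frac18+\sum_{i\in I_j}\frac{18}{\mu_i}\le\frac12.
\]
If $j$ is blocked, then $Q_j\ge1$. If it is deleted because of a row $i\in I_j$, then Proposition~\ref{prop:couple} and the claim show that $T_j\ge1$ or $16(F_{ij}^2+G_i^2)\ge\mu_i^2$.
\end{proof}

These bounds yield the guarantee for the randomized algorithm.

\begin{theorem}\label{thm:rand}
Algorithm~\ref{alg:rand} always returns a feasible solution to GPIP. Its expected value is at least $(z^*-72\gamma\Lambda)/(2\alpha)$.
\end{theorem}

\begin{proof}
The packing rows hold by Proposition~\ref{prop:pack}(i), since further deletions cannot violate them. Consider coupling row $i$. If $A_iX\le B_iY'$, the row holds because $X'\le X$. Otherwise every recipe in the row is deleted, and $A_iX'=0$.

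Define
\begin{equation}\label{eq:Phi}
\Phi=\sum_{j\text{ safe}}c_{1j}X_j(1-\Gamma_j)+\sum_lc_{2l}Y_l(1-R_l).
\end{equation}
The term of a deleted variable is nonpositive. The term of any other variable is at most its contribution to the objective. So, for every outcome of the coins,
\begin{equation}\label{eq:pointwise}
c_1^\T X'+c_2^\T Y'\ge\Phi.
\end{equation}
Proposition~\ref{prop:union}, (\ref{eq:QR}) and (\ref{eq:discard}) give
\begin{equation}\label{eq:EPhi}
\E\Phi\ge\frac{c_1^\T\tilde x}{2\alpha}+\frac{c_2^\T\hat y}{2\gamma}\ge\frac{z^*-72\gamma\Lambda}{2\alpha},
\end{equation}
which completes the proof.
\end{proof}

\section{Deterministic Algorithm for GPIP}\label{sec:det}

By (\ref{eq:pointwise}), the conditional expectation of $\Phi$ is a lower bound on that of the output value. It thus serves as a pessimistic estimator for the objective, in the manner of \cite{raghavan}. Algorithm~\ref{alg:det} uses it to fix the coins one at a time.

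\begin{algorithm}[t]
\begin{algorithmic}[1]
\Require LP solution $(\hat x,\hat y)$ and factors $\alpha,\gamma$
\For{each coin of $X$ and $Y$ with nonzero mean}
\State fix it to a value maximizing $\E[\Phi\mid\text{fixed coins}]$
\EndFor
\State form $(X',Y')$ by steps 2 and 3 of Algorithm~\ref{alg:rand}
\State \Return the better of $(X',Y')$ and the unit solution
\end{algorithmic}
\caption{Deterministic Rounding with Deletion\label{alg:det}}
\end{algorithm}

\subsection{Rounding with the Pessimistic Estimator}

\begin{theorem}\label{thm:det}
Algorithm~\ref{alg:det} runs in polynomial time and returns a feasible solution to GPIP with value
\begin{equation}\label{eq:main}
\ALG\ge\max\Big\{1,\frac{z^*-72\gamma\Lambda}{2\alpha}\Big\}.
\end{equation}
In particular, $z^*/\ALG\le2\alpha+72\gamma n/a=O(\rho)$, with an absolute constant.
\end{theorem}

\begin{proof}
Expand the sums and squares in (\ref{eq:Phi}), leaving the products in (\ref{eq:Psi}) intact. This gives polynomially many terms, each a product of functions of single, distinct coins. The conditional expectation of such a term is the product of the conditional expectations of its factors. Since $w_1,w_2$ are at most logarithmic in the input size, all numbers are rationals of polynomial length. So each step can be carried out exactly in polynomial time.

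The current conditional expectation is an average of the two values available at the next step, and so it never decreases. The final outcome thus has $\Phi\ge\E\Phi$. It gives a feasible solution by Theorem~\ref{thm:rand}, and (\ref{eq:main}) follows from (\ref{eq:pointwise}), (\ref{eq:EPhi}) and the unit solution. Finally,
\[
z^*\le2\alpha\,\ALG+72\gamma\Lambda\le(2\alpha+72\gamma\Lambda)\ALG,
\]
and we apply (\ref{eq:Lambda}) and (\ref{eq:orders}).
\end{proof}

The additive form (\ref{eq:main}) has two further consequences.

\begin{corollary}
(i) Suppose that $z^*\ge144\gamma n/a$, or that $s_i\ge144\gamma\Delta_A$ whenever $A_i\hat x>0$. Then Algorithm~\ref{alg:det} has ratio $4\alpha=O(\Delta_U^{1/\lfloor W_1\rfloor}+D^{1/\lfloor W_2\rfloor})$.

(ii) The dietary model has a deterministic $O(d_0+\delta k_0/a)$-approximation, for every horizon $N$.
\end{corollary}

\begin{proof}
Either hypothesis in (i) gives $72\gamma\Lambda\le z^*/2$. For (ii), buying one package of utility one in each period is feasible and has value $N$. By (\ref{eq:diet}) and (\ref{eq:main}),
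\[
z^*\le(2\alpha+72\gamma k_0/a)\max\{\ALG,N\},
\]
where $\gamma=O(\delta)$ and $\alpha=O(d_0+\delta)$.
\end{proof}

\subsection{Fractional Widths}

If row counts replace column sparsities, then the widths can be rounded up instead of down.

\begin{theorem}\label{thm:frac}
For fixed $W_1,W_2\ge1$, a deterministic polynomial-time algorithm finds a feasible solution to GPIP with value $\Omega(z^*/\rho^*)$. The constant depends only on $W_1,W_2$.
\end{theorem}

\begin{proof}
We change the parameters and the blocking rule. Scale the rows so that $u=W_1\one$ and $v=W_2\one$. For $t=1,2$, put
\begin{gather*}
w_t=\lceil W_t\rceil,\qquad\phi_t=W_t+1-w_t\in(0,1],\\
\lambda_t=\lceil23(8d_t)^{1/w_t}\rceil.
\end{gather*}
Take $\gamma=\lambda_2/\phi_2$ and $\alpha=\max\{8\gamma,\lambda_1/\phi_1\}$, and define $\mu_i$, safe recipes, $X$ and $Y$ as before. Then (\ref{eq:discard}) and Proposition~\ref{prop:couple} still hold, whatever the blocking rule.

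Consider either packing system, with matrix $M$, objective $c$ and rounding $Z$ of $p$, and drop the index $t$. Use the sizes $S_{rl}=\min\{1,M_{rl}/\phi\}$ in (\ref{eq:Psi}). Since $Sp\le(w/\lambda)\one$, parts (ii) and (iii) of Proposition~\ref{prop:pack} apply.

We claim that $M_rZ>W$ implies $L_{r0}=S_rZ\ge w$. Suppose exactly $h$ items have size at least $\phi$. Each contributes one to $S_rZ$, so we may assume $h<w$. The other items have total size greater than
\[
W-h=\phi+(w-1-h)\ge\phi(w-h).
\]
They therefore contribute more than $w-h$, which proves the claim.

Now declare all variables of the system blocked if any of its rows is violated, and none otherwise. The function $\Sigma=\sum_r\Psi_{r0}$ is at least one in the first case, and $\E\Sigma\le1/8$. In (\ref{eq:Phi}), replace each $Q_j$ by the function $\Sigma$ of $U$, and each $R_l$ and $T_j$ by the function $\Sigma$ of $V$. Feasibility and (\ref{eq:pointwise}) follow as before.

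The only change in the expectation is that $\Sigma$ depends on the coins of its own system. Separating the factor that contains $\xi_j$ gives
\[
\E[Z_j\Psi_{r0}]\le p_j(1+\lambda S_{rj})\,\E\Psi_{r0}.
\]
Since $c\le\one$ and $\lambda S_rp\le w$, summing over $j$ and $r$ gives $\E[(c^\T Z)\Sigma]\le(c^\T p+w)/8$. Hence (\ref{eq:EPhi}) holds with an extra loss of $(w_1+w_2)/8$. Algorithm~\ref{alg:det} with this estimator returns a value $\ALG\ge1$ such that
\[
z^*\le2\alpha\big(\ALG+(w_1+w_2)/8\big)+72\gamma n/a,
\]
and the right side is $O(\rho^*)\cdot\ALG$.
\end{proof}

\section{Lower Bounds for GPIP}\label{sec:lower}

Fix rational widths $W_1,W_2\ge1$, and in this section let $w_t=\lceil W_t\rceil$. For rational $a\in(0,1]$, let $\mathcal{C}(n,d_1,d_2,a)$ be the class of instances with these widths, with at most $n,d_1,d_2$ rows in the three systems, and with all positive entries of $A$ at least $a$. We also require that $B$ is a 0/1 matrix and that $m\le k$.

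The constructions share some conventions. Packing rows are written with right sides $w_1,w_2$, and multiplying them by $W_t/w_t$ gives the prescribed widths. A system that is not mentioned consists of one zero row. Every recipe has profit one. One special ingredient $y_0$ has profit one and appears only in the row $y_0\le w_2$, and all other ingredients have profit zero. Unused ingredients are added to make $m\le k$. Every argument applies both to binary variables and to variables without upper bounds.

\subsection{Integrality Gaps}

The first construction uses only $U$. For width one it follows the reduction of \cite{cqt}, and indexing rows by sets of vertices is in the spirit of \cite{ck}.

\begin{proposition}\label{prop:indep}
Given a graph on $K\ge w_1$ vertices, one can construct in polynomial time an instance in $\mathcal{C}(1,K^{w_1},1,1)$ with $z^*\ge K/2$ and the following properties. Every independent set gives a solution whose value is its size. Every solution of value $z$ gives, in polynomial time, an independent set of size at least $z/(w_1^2+w_2)$.
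\end{proposition}

\begin{proof}
Take one recipe per vertex. For each set $\mathcal{S}$ of $w_1$ vertices, let $\partial\mathcal{S}$ be its set of neighbors outside $\mathcal{S}$, and impose
\[
\sum_{j\in\mathcal{S}}x_j+\frac1K\sum_{j\in\partial\mathcal{S}}x_j\le w_1.
\]
These rows hold for $x=\one/2$ and for the indicator of an independent set.

Let $x$ be a feasible integer vector, so that $x_j\le w_1$ for all $j$. If its support has at most $w_1$ vertices, then $z\le w_1^2+w_2$ and a single vertex suffices. A larger support is independent: if it contained adjacent vertices $j,j'$, then a $w_1$-subset of it containing $j$ but not $j'$ would give a violated row. In this case $z$ is at most $w_1+w_2$ times the size of the support.
\end{proof}

The next construction shows that the losses due to $n$, $d_2$ and $a$ multiply. From here on we write $w=w_2$. For positive integers $g,q$, we use $g$ groups of $\lfloor q/a\rfloor\ge q/(2a)$ recipes each, and we let $x(\sigma)$ be the sum of the variables in group $\sigma\in[g]$.

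\begin{proposition}\label{prop:gap}
For positive integers $g,q$ and $h\le q^w$, there is an instance in $\mathcal{C}(gw+h,1,q^w+1,a)$ with $z^*\ge gq/(4a)$ and $\OPT\le w$.
\end{proposition}

\begin{proof}
Take ingredients $y_{\beta,\kappa}$ for $\beta\in[w]$ and $\kappa\in[q]$. Take also $h$ classes of $gq$ ingredients each, and let $y(i)$ be the sum of the variables in class $i$. Partition $[q]^w$ into $h$ parts as equally as possible. For each tuple $(\kappa_1,\ldots,\kappa_w)$ in part $i$, impose
\[
\sum_{\beta=1}^wy_{\beta,\kappa_\beta}+\frac{y(i)}{gq}\le w.
\]
The coupling rows are
\begin{align*}
a\,x(\sigma)&\le\textstyle\sum_\kappa y_{\beta,\kappa},&&\sigma\in[g],\ \beta\in[w],\\
\textstyle a\sum_\sigma x(\sigma)&\le y(i),&&i\in[h].
\end{align*}
Setting every variable to $1/2$ is feasible for the LP, so $z^*\ge gq/(4a)$.

An integer solution with $x\ne0$ must have $y(i)\ge1$ for every $i$. For every $\beta$, it must also have $y_{\beta,\kappa_\beta}\ge1$ for some $\kappa_\beta$. It then violates the packing row of this tuple. So $x=0$, and $\OPT\le w$.
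\end{proof}

When $w=1$, the choice $q=h\Delta$ and $g\ge h$ gives $\Delta_A=h+1$, $\Delta_V=\Delta$ and $n\le2g$. The gap is then at least $n\Delta_A\Delta_V/(16a)$. So the product $\Delta_A\Delta_V$ in (\ref{eq:rho}) is also necessary at width one.

\subsection{Hardness of Approximation}

To obtain bounds for all algorithms, we encode a clique in the choice of ingredients. Testing equality of two labels by two opposing packing rows is a known device (see \cite{dkm}). We use geometrically spaced coefficients, so that a row can hold many correctly labeled copies but not a single incorrect one.

\begin{proposition}\label{prop:clique}
Given a graph on $[K]$ and integers $t\ge2$ and $g,q\ge1$, there is an instance in $\mathcal{C}(g(t^2+w),1,2tq^w+1,a)$ such that
\begin{enumerate}
\item[(i)] if the graph has a $t$-clique, then $\OPT\ge g\lfloor q/a\rfloor$;
\item[(ii)] otherwise, $\OPT\le w$.
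\end{enumerate}
It can be built in time polynomial in $K,t,g,q,1/a$ and the length of $a$. For fixed $t,g,q,a$, its length and construction time are $O(K^4)$.
\end{proposition}

\begin{proof}
There are at most $t^2+w$ classes of ingredients, of three kinds.
\begin{itemize}
\item For $i\in[t]$, a \emph{vertex class} has a variable $y_{i,\nu,\kappa}$ for each vertex $\nu\in[K]$ and each copy $\kappa\in[q]$.
\item For $i<i'$ in $[t]$, a \emph{pair class} has $q$ variables for each ordered pair $(\nu,\nu')$ of adjacent vertices. These variables \emph{assign} $\nu$ to $i$ and $\nu'$ to $i'$.
\item For $\beta\in[w-1]$, a \emph{filler class} has a variable $y_{\beta,\kappa}$ for each $\kappa\in[q]$.
\end{itemize}
For each group $\sigma$ and each class, a coupling row says that $a\,x(\sigma)$ is at most the sum of the variables in the class.

Let $y(i,\nu)$ be the sum of all pair variables that assign $\nu$ to $i$. Put $\eta_+(\nu)=(2tq)^{-\nu}$ and $\eta_-(\nu)=(2tq)^{\nu-K-1}$. For each $i\in[t]$, each $\eta\in\{\eta_+,\eta_-\}$ and each $(\kappa_1,\ldots,\kappa_w)\in[q]^w$, impose
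\begin{multline}\label{eq:cliquerow}
\sum_{\beta=1}^{w-1}y_{\beta,\kappa_\beta}+\sum_\nu(1-\eta(\nu))\,y_{i,\nu,\kappa_w}\\
+\frac1{tq}\sum_\nu\eta(\nu)\,y(i,\nu)\le w.
\end{multline}
Each coefficient here has $O(K\log(tq))$ bits, and there are $O((t^2+w)qK^2)$ class variables. This gives the bounds on length and time.

Suppose $\nu_1,\ldots,\nu_t$ form a clique. Take one unit of every filler, of every $y_{i,\nu_i,\kappa}$, and of each of the $q$ variables for $(\nu_i,\nu_{i'})$ in pair class $i<i'$. The left side of (\ref{eq:cliquerow}) is
\[
w-\eta(\nu_i)+\frac{t-1}t\,\eta(\nu_i)\le w.
\]
Each class has sum $q$, so every recipe can be set to one. This proves (i).

Conversely, let an integer solution have $x\ne0$. Then each class has a variable with value at least one, and we select one such variable per class. Let $\nu_i$ be the vertex selected in vertex class $i$. Suppose a selected pair variable assigns $\nu\ne\nu_i$ to $i$. For one of the two choices of $\eta$, we have $\eta(\nu)\ge2tq\,\eta(\nu_i)$. Take the row (\ref{eq:cliquerow}) for this $i$ and $\eta$, and for the copies selected in the filler classes and in vertex class $i$. Its left side is at least
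\[
(w-1)+(1-\eta(\nu_i))+2\eta(\nu_i)>w,
\]
a contradiction. So $\nu_i$ and $\nu_{i'}$ are adjacent for all $i<i'$, and the graph has a $t$-clique. This proves (ii).
\end{proof}

We use two known results. First, for every $\varepsilon>0$ it is NP-hard to approximate a maximum independent set in a $K$-vertex graph within $K^{1-\varepsilon}$ \cite{zuckerman}. Second, the Exponential Time Hypothesis (ETH) implies that, for some $\zeta>0$, 3-colorability of $\ell$-vertex graphs cannot be decided in time $O(2^{\zeta\ell})$ \cite{ipz}. Algorithms in the next theorem are deterministic.

\begin{theorem}\label{thm:lower}
The following hold for fixed widths.
\begin{enumerate}
\item[(i)] For $n>w_2$ and $d_2\ge2$, the supremum of $z^*/\OPT$ over $\mathcal{C}(n,d_1,d_2,a)$ is $\Theta(\rho^*)$.
\item[(ii)] Assume ETH. For every polynomial-time algorithm there are $c_0,n_0>0$ such that, for all $n,d_2\ge n_0$ and all $a$, its ratio on some instance in $\mathcal{C}(n,1,d_2,a)$ is at least $c_0(n/a)d_2^{1/w_2}$.
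\item[(iii)] Assume $\mathrm{P}\ne\mathrm{NP}$. If a polynomial-time algorithm has ratio $O(n^{\theta_0}d_1^{\theta_1}d_2^{\theta_2}a^{-\theta_3})$ with constants $\theta_i\ge0$, then $\theta_0\ge1$, $\theta_1\ge1/w_1$, $\theta_2\ge1/w_2$ and $\theta_3\ge1$.
\item[(iv)] Assume $\mathrm{P}\ne\mathrm{NP}$, and let $W_1=W_2=1$. No polynomial-time algorithm has ratio (\ref{eq:old}), even when $A$ and $B$ are 0/1 matrices.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The upper bound is Theorem~\ref{thm:frac}. Proposition~\ref{prop:indep} for the complete graph on $\lfloor d_1^{1/w_1}\rfloor$ vertices gives a gap of $\Omega(d_1^{1/w_1})$. (If this number of vertices is less than $w_1$, the bound is trivial.) Proposition~\ref{prop:gap} with $h=1$, $g=\lfloor(n-1)/w\rfloor$ and $q=\lfloor(d_2-1)^{1/w}\rfloor$ gives a gap of $\Omega((n/a)d_2^{1/w})$. The larger of the two is $\Omega(\rho^*)$.

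(ii) We first recall the standard fact that, under ETH, for every $C$ there is a fixed $t$ for which $t$-clique cannot be decided in time $O(K^C)$. Split the vertices of an $\ell$-vertex graph into $t$ nearly equal blocks. Create a vertex for each proper 3-coloring of each block, and join compatible colorings of different blocks. The new graph has $K\le t\,3^{\lceil\ell/t\rceil}$ vertices, and it has a $t$-clique exactly when the original is 3-colorable. So any $t>C\log_2(3)/\zeta$ has the stated property.

Let the algorithm run in time $O(L^{C})$ on inputs of length $L$, where $C\ge1$. Choose $t\ge2$ as above for the exponent $4C$, and put $n_0=t^2+w+1$. Given $n,d_2\ge n_0$ and $a$, let
\[
g=\Big\lfloor\frac n{t^2+w}\Big\rfloor,\qquad q=\Big\lfloor\Big(\frac{d_2-1}{2t}\Big)^{1/w}\Big\rfloor.
\]
Both are at least one. Suppose the ratio were less than $g\lfloor q/a\rfloor/w$ on every instance in $\mathcal{C}(n,1,d_2,a)$. On the instance of Proposition~\ref{prop:clique}, the output would then have value greater than $w$ exactly when the graph has a $t$-clique. Here $t,g,q,a$ do not depend on the graph, so this would decide $t$-clique in time $O(K^{4C})$, a contradiction. Finally, $g\lfloor q/a\rfloor/w\ge c_0(n/a)d_2^{1/w}$ for a constant $c_0>0$ depending only on $t$ and $w$.

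(iii) If $\theta_1<1/w_1$, then Proposition~\ref{prop:indep} gives an $O(K^{w_1\theta_1})$-approximation for independent set, contrary to \cite{zuckerman}. For the other exponents, we reduce from the NP-complete clique problem with $2\le t\le K$. Proposition~\ref{prop:clique} then has $n=O(gK^2)$, $d_1=1$ and $d_2=O(q^wK)$.

According to whether $\theta_0<1$, $\theta_2<1/w$ or $\theta_3<1$, set $g$, $q$ or $1/a$ equal to $K^J$ for an integer $J$, and set the other two equal to one. The assumed ratio is $O(K^{(1-\varepsilon)J+2\theta_0+\theta_2})$ for some $\varepsilon>0$ independent of $J$. For a large constant $J$, this is $o(K^J/w)$. So the algorithm separates the two cases of Proposition~\ref{prop:clique} for all large $K$, and $\mathrm{P}=\mathrm{NP}$.

(iv) Use the same reduction with $a=1$ and $g=q=K^3$. Then $A$ and $B$ are 0/1 matrices, $b=1$ and $m\le k$, so (\ref{eq:old}) is $O(K^5)$. The two cases of Proposition~\ref{prop:clique} differ by a factor of $K^6$.
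\end{proof}

The analysis in \cite{ha} treats the ratio of $\|A_i\|_1$ to the least positive entry of $B_i$ as a constant. Bounding this ratio does not restore (\ref{eq:old}). With $g=q=1$ and $a=K^{-3}$ in the last reduction, the ratio equals one and (\ref{eq:old}) is $O(K^2)$, while the two cases differ by a factor of $K^3$.

\section{Conclusion}

We showed that GPIP has a deterministic approximation whose ratio depends on neither the least entry of $B$ nor the number of variables. For fixed widths, the ratio $O(\rho^*)$ matches the integrality gap, all its exponents are optimal unless $\mathrm{P}=\mathrm{NP}$, and its coupling term is optimal up to a constant under ETH. Two questions are not settled here. Our hardness bound for the ordinary packing term $d_1^{1/\lceil W_1\rceil}$ is tight only in the exponent. Also, we showed that the product $\Delta_A\Delta_V$ is necessary only for $W_2=1$, and a weaker dependence on $\Delta_A$ may suffice at larger widths.

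\end{document}
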